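\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}

\begin{document}
\title{On the Sharp Form of Bock's Conjecture\\ for the Adam Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What is the best inequality that can stand in for Bock's conjecture, the false lemma in the original analysis of Adam? Akrout and Tweed proved a substitute with an extra factor of order $\sqrt{\log T}$, for a narrow range of the decay rates $\beta_1,\beta_2$. We determine how the best possible factor grows for every pair of decay rates. When $\beta_2\ge\beta_1^2$, its square equals $\log(1+(1-\beta_2)T)$ to within an absolute additive constant. So the optimal coefficient of $\sqrt{\log T}$ is exactly $1$, where the earlier bound gives about $32$ at Adam's default settings. When $\beta_1^4\le\beta_2\le\beta_1^2$ we find the factor to within absolute multiplicative constants, and when $\beta_2\le\beta_1^4$ we find its exact asymptotics. In particular, a $\sqrt{\log T}$ bound holds if and only if $\beta_1^2/\sqrt{\beta_2}<1$, the condition originally proposed by Kingma and Ba.
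\end{abstract}

\section{Introduction}

Kingma and Ba's analysis of Adam \cite{kb} rests on their Lemma 10.4, which Bock et al.\ \cite{bock} were unable to prove and restated as a conjecture. Akrout and Tweed \cite{at} refuted the conjecture and proved a weaker inequality for some values of Adam's hyperparameters. We will find all the values for which an inequality of their kind holds, and give upper and lower bounds that match.

We work with the same form of Adam as \cite{at}, shown in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Adam}\label{alg}
\begin{algorithmic}[1]
\Require $\eta>0$; $\beta_1,\beta_2\in(0,1)$; $\lambda_m,\lambda_g\in(0,1]$; $\theta_0$; losses $f_1,\dots,f_T$; $m_0=v_0=0$.
\For{$t=1$ to $T$}
\State $g_t=\nabla f_t(\theta_{t-1})$
\State $m_t=\beta_1\lambda_m^{t-1}m_{t-1}+(1-\beta_1\lambda_g^{t-1})g_t$
\State $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\State $\widehat m_t=m_t/(1-\beta_1^t)$, \quad $\widehat v_t=v_t/(1-\beta_2^t)$
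\State $\theta_t=\theta_{t-1}-(\eta/\sqrt t)\,\widehat m_t/\sqrt{\widehat v_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

The moments are computed one coordinate at a time, so we treat $g_t$ as a scalar. Every real sequence $g_{1:T}=(g_1,\dots,g_T)$ can occur, since the losses may be linear. We always take $g_1\ne0$, which makes every $v_t$ positive. Put
\[
x_1\triangleq1-\beta_1,\qquad x_2\triangleq1-\beta_2,\qquad
\gamma\triangleq\frac{\beta_1^2}{\sqrt{\beta_2}},\qquad
G_t\triangleq\|g_{1:t}\|_2,\qquad H_T\triangleq\sum_{t=1}^T\frac1t,
\]
and
\[
s_T\triangleq\sum_{t=1}^T\frac{\widehat m_t^2}{\sqrt{t\,\widehat v_t}},
\qquad
S_T\triangleq\sup_{g_{1:T}}\frac{s_T}{G_T}.
\]
Thus $S_T$ is the smallest factor for which $s_T\le S_T\|g_{1:T}\|_2$ always holds. Bock's conjecture said that $S_T\le2/((1-\gamma)\sqrt{x_2})$ when $\gamma<1$ and $\lambda_m=\lambda_g<1$. Its replacement in \cite{at} is the following.

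\medskip
\noindent\textbf{The Akrout--Tweed bound.} \emph{If $\lambda_g=1$ and $2\beta_1-\beta_1^2\le\beta_2<2\beta_1^2$ then, with $\tau=\lfloor-\log2/\log\beta_1\rfloor$,}
\begin{equation}\label{eq:at}
S_T\le(2+\sqrt\tau)\sqrt{1+\frac{\beta_2}{\beta_2-\beta_1^2}\,\frac{x_1^2}{x_2}\,\log T}.
\end{equation}

Except in Result~\ref{r4}, we set $\lambda_m=\lambda_g=1$. As observed in \cite{at}, upper bounds for this case extend to $\lambda_g=1$ and any $\lambda_m\in(0,1]$: replacing $g_t$ by $|g_t|$ and $\lambda_m$ by $1$ preserves $v_t$ and cannot reduce $|m_t|$.

Our bounds involve the quantity
\[
L_T\triangleq\log(1+x_2T)
\]
and, when $\gamma\le1$, the quantities
\[
\delta\triangleq1-\gamma,\qquad
\Lambda_T\triangleq\int_0^T\frac{du}{1+\delta u}
=\begin{cases}\delta^{-1}\log(1+\delta T),&\delta>0,\\ T,&\delta=0.\end{cases}
\]
Results \ref{r1}--\ref{r3} will show that
\begin{align*}
L_T-\log3\le S_T^2&\le L_T+184 &&\text{if }\beta_2\ge\beta_1^2,\\
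\frac1{209}\le\frac{S_T}{1+\sqrt{x_2\Lambda_T}}&\le16 &&\text{if }\beta_1^4\le\beta_2\le\beta_1^2,\\
S_T&\sim\frac{x_1^2\,\Theta}{\sqrt{x_2}}\sum_{t=1}^T\frac{\gamma^t}{\sqrt t} &&\text{if }\beta_2\le\beta_1^4,
\end{align*}
where $\Theta$ is given in (\ref{eq:theta}). The first two lines hold for every $T\ge1$. Throughout, $\sim$ means that the ratio tends to $1$ as $T\to\infty$.

\section{Gradients that make $s_T$ large}

The first term of $s_T$ is $|g_1|$, so the sequence $(1,0,\dots,0)$ shows that $S_T\ge1$. We need two better examples. One is a time shift of the sequence $1/\sqrt t$ used in the counterexample of \cite{at}.

\begin{lemma}\label{l1}
For all $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $T\ge1$, we have $S_T^2\ge L_T-\log3$.
\end{lemma}

\begin{proof}
Let $N=2/x_2$ and $g_t=(t+N)^{-1/2}$. The corrected moments $\widehat m_t$ and $\widehat v_t$ are weighted averages of $g_1,\dots,g_t$ and of their squares, so $\widehat m_t\ge g_t$ and $g_t^2\le\widehat v_t\le g_1^2$.

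We show by induction that $\widehat v_t\le1/t$. For $t\le N+1$ this follows from $\widehat v_t\le g_1^2$. For $t>N+1$, note that $\widehat v_t$ is an average of $\widehat v_{t-1}$ and the smaller number $g_t^2$, in which the latter has weight $x_2/(1-\beta_2^t)\ge x_2$. Hence
\[
\widehat v_t-\frac1t\le\frac{\beta_2}{t-1}+\frac{x_2}{t+N}-\frac1t
=\frac1t\left(\frac{\beta_2}{t-1}-\frac2{t+N}\right)\le0,
\]
because $(t+N)/(t-1)<2+x_2/2$ and $\beta_2(2+x_2/2)\le2$.

It follows that $s_T\ge G_T^2$, and so
\[
S_T^2\ge\sum_{t=1}^T\frac1{t+N}\ge\log\Big(1+\frac T{N+1}\Big)
\ge\log\Big(1+\frac{x_2T}3\Big)\ge L_T-\log3.\qedhere
\]
\end{proof}

The other example consists of bursts separated by silences. It uses the fact that a step with $g_t=0$ multiplies $m_t^2/\sqrt{v_t}$ by exactly $\gamma$. To account for bias correction we write
\begin{equation}\label{eq:rho}
s_T=\sum_{t=1}^T\frac{\rho_t}{\sqrt t}\,\frac{m_t^2}{\sqrt{v_t}},
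\qquad \rho_t\triangleq\frac{\sqrt{1-\beta_2^t}}{(1-\beta_1^t)^2}.
\end{equation}

\begin{lemma}\label{l2}
If $\beta_1^4\le\beta_2\le\beta_1^2$ then $S_T\ge\sqrt{x_2\Lambda_T}/208$ for all $T\ge1$.
\end{lemma}

\begin{proof}
Let $n=\lceil1/x_2\rceil\le2/x_2$. If $T<2n$ then $x_2\Lambda_T\le x_2T\le4$, and $S_T\ge1$ suffices. So let $T\ge2n$, and put
\[
p=\min\{\lceil1/\delta\rceil,\lfloor T/2\rfloor\},\qquad J=\lfloor T/(2p)\rfloor\ge1,
\]
where $1/0=\infty$. Since $\gamma\ge\sqrt{\beta_2}\ge\beta_2$, we have $\delta\le x_2$ and therefore $p\ge n$.

Divide the first $2pJ$ steps into $J$ blocks of length $2p$. Let $g_t=j^{-1/2}$ on the first $n$ steps of block $j$, and let all other $g_t$ be $0$. Then $G_T^2=nH_J\le2H_J/x_2$.

We have $\beta_2^n\le e^{-1}$, and hence $\beta_1^n\le e^{-1/4}$. So at the time $t_j=2p(j-1)+n$ when burst $j$ ends,
\[
m_{t_j}\ge\frac{1-e^{-1/4}}{\sqrt j},\qquad
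v_{t_j}\le\sum_{i=1}^j\frac{e^{-2(j-i)}}i\le\frac1j\sum_{k\ge0}(k+1)e^{-2k}=\frac1{j(1-e^{-2})^2},
\]
where we used $j/i\le j-i+1$. Also $\rho_t\ge\sqrt{1-e^{-1}}$ for $t\ge n$, and
\[
\sqrt{1-e^{-1}}\,(1-e^{-1/4})^2\,(1-e^{-2})=0.0336\ldots>1/30.
\]
For $0\le k<p$ the time $t_j+k$ is still in block $j$, so the corresponding term of (\ref{eq:rho}) is at least $\gamma^k/(30\sqrt j\sqrt{2pj})$. Since $(p-1)\delta\le1$, we have $\sum_{k<p}\gamma^k\ge\sum_{k<p}(1-k\delta)\ge p/2$. Summing over the blocks gives
\[
s_T\ge\frac{\sqrt p\,H_J}{60\sqrt2},\qquad\text{and so}\qquad S_T\ge\frac{\sqrt{x_2pH_J}}{120}.
\]

As $120\sqrt3<208$, it remains to check that $\Lambda_T\le3pH_J$. If $p=\lfloor T/2\rfloor$ then $\Lambda_T\le T\le3p$. Otherwise $\delta\ge1/p$, and
\[
\Lambda_T\le p\log(1+T/p)\le p\log(2J+3)\le3p\log(J+1)\le3pH_J.\qedhere
\]
\end{proof}

\section{Sharpening the modified conjecture}

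The proof of (\ref{eq:at}) bounds $m_t^2/v_t$ by its worst possible value at every step. We avoid that loss by following $m_t^2/\sqrt{v_t}$ from one step to the next. It is convenient to rescale, defining
\[
R_t\triangleq\sqrt{v_t/x_2},\qquad Q_t\triangleq m_t^2/R_t,\qquad w_t\triangleq\min\{1,(x_2t)^{-1/2}\},
\]
with $R_0=Q_0=G_0=0$. Then $R_t^2=\beta_2R_{t-1}^2+g_t^2$. From this recursion, and from $1-\beta_2^t\le\min\{1,x_2t\}$, we get
\begin{equation}\label{eq:basic}
\beta_2^{t/2}G_t\le R_t\le G_t,\qquad \frac1{\sqrt{t\,\widehat v_t}}\le\frac{w_t}{R_t}.
\end{equation}
Convexity gives $m_t^2\le\beta_1m_{t-1}^2+x_1g_t^2$, and so $\sum_{t\le n}m_t^2\le G_n^2$.

We will use summation by parts in the following form. If $u_1\ge\dots\ge u_T\ge0$, put $p_n=u_n-u_{n+1}$ for $n<T$ and $p_T=u_T$. Then the $p_n$ are non-negative, their sum is $u_1$, and for any $y_{1:T}$,
\begin{equation}\label{eq:abel}
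\sum_{t=1}^Tu_ty_t=\sum_{n=1}^Tp_n\sum_{t=1}^ny_t.
\end{equation}

The next lemma shows that the cost of bias correction is bounded independently of $\beta_1$. Its proof adapts Elliott's proof of Hardy's inequality \cite[Theorem 326]{hlp}, and ends with the usual AdaGrad summation \cite{duchi}.

\begin{lemma}\label{l3}
For all $\beta_1\in[0,1)$ and $T\ge1$,
\[
\sum_{t=1}^T(2-\beta_1^t)\,\frac{\widehat m_t^2}{G_t}\le8\,G_T.
\]
\end{lemma}

\begin{proof}
Let $A_t=(1-\beta_1^t)/x_1$ for $t\ge1$, and $A_0=\widehat m_0=0$. Then $A_t=1+\beta_1A_{t-1}$ and $g_t=A_t\widehat m_t-\beta_1A_{t-1}\widehat m_{t-1}$. Therefore
\begin{align*}
2g_t\widehat m_t&\ge2A_t\widehat m_t^2-\beta_1A_{t-1}(\widehat m_{t-1}^2+\widehat m_t^2)\\
&=(2-\beta_1^t)\,\widehat m_t^2+\beta_1A_t\widehat m_t^2-\beta_1A_{t-1}\widehat m_{t-1}^2.
\end{align*}
Put $Y_n=\sum_{t\le n}(2-\beta_1^t)\widehat m_t^2$. Summing and applying the Cauchy--Schwarz inequality gives $Y_n\le2G_n\sqrt{Y_n}$, so $Y_n\le4G_n^2$ for every $n$. By (\ref{eq:abel}) with $u_t=1/G_t$, the sum in the lemma is at most
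\[
4\sum_{t=1}^T\frac{g_t^2}{G_t}=4\sum_{t=1}^T\frac{G_t^2-G_{t-1}^2}{G_t}\le8\sum_{t=1}^T(G_t-G_{t-1})=8\,G_T.\qedhere
\]
\end{proof}

The main step is the first part of the following lemma. It says that the sum of $m_t^2/\sqrt{v_t}$ exceeds the sum of $\sqrt{v_t}$ by at most a boundary term.

\begin{lemma}\label{l4}
$(i)$ If $0\le\beta_1\le\sqrt{\beta_2}$ then for all $n\ge1$,
\begin{equation}\label{eq:key}
\sum_{t=1}^nQ_t\le x_2\sum_{t=1}^nR_t+2R_n.
\end{equation}
$(ii)$ For all $\beta_1,\beta_2\in(0,1)$ and $t\ge1$,
\begin{equation}\label{eq:lin}
Q_t\le\gamma\,Q_{t-1}+2x_1^2R_t.
\end{equation}
$(iii)$ If $\gamma\le1$ then for all $n\ge1$,
\begin{equation}\label{eq:sq}
Q_n\le2x_1G_n,\qquad \delta\sum_{t=1}^nQ_t^2\le4x_1^2G_n^2.
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that no $g_t$ is zero. Fix $t$ and write $R=R_t$, $r=R_{t-1}$. For $0<\nu\le\sqrt{\beta_2}$, the number $d=R-\nu r$ is positive, and the Cauchy--Schwarz inequality gives
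\begin{equation}\label{eq:split}
Q_t=\frac{(\beta_1m_{t-1}+x_1g_t)^2}{\nu r+d}\le\frac{\beta_1^2}\nu\,Q_{t-1}+\frac{x_1^2g_t^2}d.
\end{equation}
(At $t=1$ this is an equality.)

$(i)$ Take $\nu=\beta_1$, so that $Q_t-\beta_1Q_{t-1}\le x_1^2g_t^2/d$. This last inequality also holds when $\beta_1=0$, with $d=R$. Now
\[
g_t^2=R^2-\beta_2r^2=d\,(R+\beta_1r)-(\beta_2-\beta_1^2)\,r^2,
\qquad \frac{x_1^2r^2}d\ge2x_1r-d.
\]
Since $\beta_2-\beta_1^2\ge0$, it follows that
\begin{align*}
Q_t-\beta_1Q_{t-1}&\le x_1^2(R+\beta_1r)-(\beta_2-\beta_1^2)(2x_1r-d)\\
&=x_1x_2R+(2\beta_2-\beta_1-\beta_1\beta_2)(R-r).
\end{align*}
Sum over $t\le n$. The left side gives at least $x_1\sum_{t\le n}Q_t$. The differences $R-r$ add up to $R_n$, and their coefficient $\beta_2(2-\beta_1)-\beta_1$ is at most $2x_1$. Dividing by $x_1$ proves (\ref{eq:key}).

$(ii)$ Take $\nu=\sqrt{\beta_2}$ in (\ref{eq:split}). Then $g_t^2/d=R+\sqrt{\beta_2}\,r\le2R$.

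$(iii)$ Multiply (\ref{eq:lin}) by $2Q_t$, and use $2\gamma Q_{t-1}Q_t\le\gamma^2Q_{t-1}^2+Q_t^2$ and $Q_tR_t=m_t^2$. This gives $Q_t^2\le\gamma^2Q_{t-1}^2+4x_1^2m_t^2$, and so
\[
Q_n^2+(1-\gamma^2)\sum_{t<n}Q_t^2\le4x_1^2G_n^2.
\]
Both claims follow, because $0\le\delta\le1-\gamma^2\le1$.
\end{proof}

\begin{result}\label{r1}
If $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\beta_2\ge\beta_1^2$ then for all $T\ge1$ and all $g_{1:T}$,
\begin{equation}\label{eq:main}
s_T\le\sqrt{184+\log\big(1+(1-\beta_2)T\big)}\;\|g_{1:T}\|_2.
\end{equation}
More precisely, $L_T-\log3\le S_T^2\le L_T+184$. In particular, $S_T-\sqrt{\log T}\to0$ as $T\to\infty$.
\end{result}

\begin{proof}
The lower bound is Lemma~\ref{l1}. For the upper bound, we split
\[
\widehat m_t^2=m_t^2+\beta_1^t(2-\beta_1^t)\,\widehat m_t^2.
\]
By (\ref{eq:basic}) we have $\beta_1^t/R_t\le1/G_t$. So (\ref{eq:key}) and Lemma~\ref{l3} give, for every $n$,
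\[
\sum_{t=1}^n\frac{\widehat m_t^2}{R_t}\le\sum_{t=1}^nQ_t+8G_n\le x_2\sum_{t=1}^nR_t+10\,G_n.
\]
Apply (\ref{eq:abel}) with $u_t=w_t$. The $p_n$ sum to $w_1=1$, so $(\sum p_nG_n)^2\le\sum p_nG_n^2=\sum w_tg_t^2$. Using (\ref{eq:basic}) again, we obtain
\begin{equation}\label{eq:two}
s_T\le\sum_{t=1}^T\sqrt{x_2}\,w_t\sqrt{v_t}+10\Big(\sum_{t=1}^Tw_tg_t^2\Big)^{1/2}.
\end{equation}

Next we express the last term through $v_t$. Continue the recursion with $g_t=0$ for $t>T$, so that $\sum_{t\ge1}v_t=G_T^2$. The definition of $w_t$ gives $w_{t+j}\ge w_t(1+x_2j)^{-1/2}$. The probability weights $x_2\beta_2^j$ on $j\ge0$ have mean $\beta_2/x_2$, so by Jensen's inequality
\[
\sum_{j\ge0}x_2\beta_2^j\,w_{t+j}\ge\frac{w_t}{\sqrt{1+\beta_2}}\ge\frac{w_t}{\sqrt2}.
\]
Multiplying by $g_t^2$ and summing shows that $\sum_{t\le T}w_tg_t^2\le\sqrt2\sum_{t\ge1}w_tv_t$.

Insert this in (\ref{eq:two}). With $c=7/8$, the Cauchy--Schwarz inequality gives
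\[
s_T^2\le\Big(\sum_{t=1}^T\frac{x_2w_t^2}{1-cw_t}+\frac{100\sqrt2}c\Big)
\Big(\sum_{t=1}^T(1-cw_t)v_t+c\sum_{t\ge1}w_tv_t\Big).
\]
The second factor is at most $G_T^2$. In the first, $100\sqrt2/c<162$ and $1/(1-cw_t)\le1+7w_t$, while
\[
\sum_{t=1}^Tx_2w_t^2\le\int_0^{x_2T}\min\{1,u^{-1}\}\,du\le1+L_T,\qquad
\sum_{t=1}^Tx_2w_t^3\le\int_0^\infty\min\{1,u^{-3/2}\}\,du=3.
\]
So the first factor is at most $L_T+1+21+162=L_T+184$.
\end{proof}

When $\beta_2<\beta_1^2$, the ratio $m_t^2/v_t$ grows exponentially during any run of zero gradients. Nevertheless $s_T$ stays under control down to $\beta_2=\beta_1^4$.

\begin{result}\label{r2}
If $\beta_1^4\le\beta_2\le\beta_1^2$ then for all $T\ge1$,
\[
\frac1{209}\Big(1+\sqrt{x_2\Lambda_T}\Big)\le S_T\le16\Big(1+\sqrt{x_2\Lambda_T}\Big).
\]
\end{result}

\begin{proof}
The lower bound follows from Lemma~\ref{l2} and $S_T\ge1$. For the upper bound, scale the gradients so that $G_T=1$. Since $1\le2\beta_1^{2t}+2(1-\beta_1^t)^2$, we have $\widehat m_t^2\le2\beta_1^{2t}\widehat m_t^2+2m_t^2$. Also $\beta_1^{2t}\le\beta_2^{t/2}$. So by (\ref{eq:basic}) and Lemma~\ref{l3},
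\[
s_T\le2\sum_{t=1}^T\frac{\widehat m_t^2}{G_t}+2\sum_{t=1}^Tw_tQ_t
\le16+\frac2{\sqrt{x_2}}\sum_{t=1}^T\frac{Q_t}{\sqrt t}.
\]

We divide the last sum at $t=1/\delta$. By the first part of (\ref{eq:sq}), the terms with $t\le1/\delta$ contribute at most
\[
4x_1\sqrt{\min\{T,1/\delta\}}\le4x_1\sqrt{\Lambda_T/\log2},
\]
because $\log(1+y)\ge\min\{y,1\}\log2$ for $y\ge0$. If any terms remain, then $\delta>0$, and each of them has $1/t\le2\delta/(1+\delta t)$. These values of $1/t$ therefore add up to at most $2\delta\Lambda_T$. By the Cauchy--Schwarz inequality and the second part of (\ref{eq:sq}), the remaining terms contribute at most $2x_1\sqrt{2\Lambda_T}$.

Since $4/\sqrt{\log2}+2\sqrt2<8$, we get $s_T\le16+16x_1\sqrt{\Lambda_T/x_2}$. Finally $x_1\le x_2$, because $\beta_2\le\beta_1$.
\end{proof}

For $\beta_2\le\beta_1^4$, that is for $\gamma\ge1$, we define
\begin{equation}\label{eq:theta}
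h\triangleq\frac12\log\frac1{\beta_2},\qquad
\Theta\triangleq\sup_{c\in\mathbb R}\sum_{k=1}^\infty\frac{\gamma^{-k}}{\cosh(kh-c)}.
\end{equation}
This number is positive, and it is finite because $1/\cosh y\le2e^{-|y|}$.

\begin{result}\label{r3}
If $\beta_2\le\beta_1^4$ then
\[
S_T\sim\frac{x_1^2\,\Theta}{\sqrt{x_2}}\sum_{t=1}^T\frac{\gamma^t}{\sqrt t}.
\]
Thus $S_T$ has order $\sqrt T$ when $\gamma=1$, and order $\gamma^T/\sqrt T$ when $\gamma>1$.
\end{result}

\begin{proof}
Unrolling the recursions gives
\[
\frac{Q_t}{G_t}=x_1^2\gamma^t\,\frac{\big(\sum_{k\le t}\beta_1^{-k}g_k\big)^2}{\sqrt{U_t}\,G_t},
\qquad U_t\triangleq\sum_{k\le t}e^{2kh}g_k^2.
\]
As in Hardy's proof of Carlson's inequality \cite{hardy}, we write the denominator as a minimum of quadratic forms:
\[
\sqrt{U_t}\,G_t=\min_c\frac{e^{-c}U_t+e^cG_t^2}2=\min_c\sum_{k\le t}e^{kh}\cosh(kh-c)\,g_k^2.
\]
For each $c$ we maximize over $g_{1:t}$ by the Cauchy--Schwarz inequality, in which equality is attained with all $g_k>0$. Since $\beta_1^{-2k}e^{-kh}=\gamma^{-k}$, the outcome is
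\begin{equation}\label{eq:exact}
\sup_{g_{1:t}}\frac{Q_t}{G_t}=x_1^2\gamma^t\Theta_t,\qquad
\Theta_t\triangleq\sup_c\sum_{k=1}^t\frac{\gamma^{-k}}{\cosh(kh-c)},
\end{equation}
and $\Theta_t$ increases to $\Theta$.

Let $Z_T=\sum_{t\le T}\gamma^t/\sqrt t$. As $\rho_t\to1$ and $Z_T\to\infty$, we have $\sum_{t\le T}\rho_t\gamma^t/\sqrt t\sim Z_T$. By (\ref{eq:rho}), $s_T=\sum_{t\le T}\rho_tQ_t/\sqrt{x_2t}$. So (\ref{eq:exact}) and $G_t\le G_T$ give $\limsup S_T/Z_T\le x_1^2\Theta/\sqrt{x_2}$.

Conversely, fix $n$ and $g_{1:n}$, and let all later gradients be zero. Then $Q_t=\gamma^{t-n}Q_n$ for $t\ge n$, so $\liminf S_T/Z_T\ge Q_n/(\gamma^nG_n\sqrt{x_2})$. Take the supremum over $g_{1:n}$ using (\ref{eq:exact}), and let $n\to\infty$.
\end{proof}

Lastly we return to the decaying momentum of the original conjecture, a case that (\ref{eq:at}) does not cover.

\begin{result}\label{r4}
If $\lambda_m=\lambda_g=\lambda\in(0,1)$ then for all $\beta_1,\beta_2\in(0,1)$ we have $S_T=\sqrt{\log T}+O(1)$, where the implied constant depends only on $\beta_1,\beta_2,\lambda$.
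\end{result}

\begin{proof}
The quantities $R_t$ do not depend on $\lambda$, and they satisfy $|g_t|\le R_t$ and $R_{t-1}\le R_t/\sqrt{\beta_2}$. So the ratios $z_t=|m_t|/R_t$ obey $z_1\le1$ and
\[
z_t\le\frac{\beta_1\lambda^{t-1}}{\sqrt{\beta_2}}\,z_{t-1}+1.
\]
The coefficient tends to $0$, so $z_t$ is bounded uniformly in $t$ and in the gradients. Moreover
\[
\widehat m_t-g_t=\beta_1\lambda^{t-1}(m_{t-1}-g_t)+\frac{\beta_1^t}{1-\beta_1^t}\,m_t.
\]
Hence $|\widehat m_t^2-g_t^2|\le K\xi^tR_t^2$, where $\xi=\max\{\lambda,\beta_1\}<1$ and $K$ depends only on $\beta_1,\beta_2,\lambda$. By (\ref{eq:basic}),
\[
\Big|s_T-\sum_{t=1}^T\frac{g_t^2}{\sqrt{t\,\widehat v_t}}\Big|\le K\sum_{t=1}^T\xi^tR_t\le\frac K{1-\xi}\,G_T.
\]
The sum on the left is the value of $s_T$ for $\beta_1=0$, to which Result~\ref{r1} applies.
\end{proof}

\section{Consequences for analysing Adam}

The closest earlier result is the bound (\ref{eq:at}) of Akrout and Tweed. Its conditions hold on about $1\%$ of the square of $\beta$ values, and they exclude common choices such as $(0.9,0.95)$, $(0.5,0.999)$ and $\beta_1=\beta_2$. Result~\ref{r1} covers their whole range and all these choices. Results \ref{r1}--\ref{r3} together show that, for constant momentum,
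\[
S_T=O\big(\sqrt{\log T}\big)\quad\text{if and only if}\quad\beta_1^2/\sqrt{\beta_2}<1.
\]

The bound itself is also much smaller. At the default values $(0.9,0.999)$, the coefficient of $\sqrt{\log T}$ falls from about $32$ to the optimal value $1$, and at $T=10^6$ the whole factor falls from about $120$ to less than $14$. The constant proposed by Kingma and Ba is just over $333$ at these values. So by (\ref{eq:main}) their inequality is true, with constant momentum, for all $T\le10^{48000}$. On the other hand, Result~\ref{r4} shows that Bock's conjecture eventually fails for every choice of its hyperparameters.

Related bounds were proved for AMSGrad, without bias correction, by Reddi et al.\ \cite[Lemma 2]{reddi}, and sharpened by Alacaoglu et al.\ \cite{ala}. The sharper version assumes $\beta_1^2<\beta_2$ and has the factor
\[
\frac{x_1\sqrt{1+\log T}}{\sqrt{x_2\,(1-\beta_1^2/\beta_2)}}.
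\]
Its leading coefficient is about $7.3$ at the default values, and is unbounded as $\beta_2$ approaches either $\beta_1^2$ or $1$. Our method gives leading coefficient $1$ in that setting too, since for $\beta_1^2\le\beta_2$, applying (\ref{eq:abel}) with $u_t=1/\sqrt t$ to (\ref{eq:key}) yields
\[
\sum_{t=1}^T\frac{m_t^2}{\sqrt{t\,v_t}}\le\sum_{t=1}^T\sqrt{\frac{v_t}t}+\frac{2G_T}{\sqrt{x_2}}
\le\Big(\sqrt{H_T}+\frac2{\sqrt{x_2}}\Big)G_T.
\]
All our upper bounds survive when the denominator is enlarged, as it is by AMSGrad's running maximum or by a stabilizing constant $\epsilon$. We claim the lower bounds only for Algorithm~\ref{alg}.

Other parts of the argument also have precedents. Xie and Li \cite{xie} showed, for $\beta_1\le\beta_2$, that averages of the updates $m_t/\sqrt{v_t}$ obey a bound with leading term $1$, and Fan and Szepesv\'ari \cite{fan} gave a version with bias correction. Those bounds concern a different sum, and their remainders involve $\log(v_t/v_1)$ or $\log(1/\epsilon)$, whereas (\ref{eq:key}) needs no control on the range of the gradients. Telescoping $g_t^2/\sqrt{v_t}$ against increments of $\sqrt{v_t}$ is familiar from methods without momentum \cite{duchi,mh}. And a term of the form $m^2/\sqrt v$ appears in Barakat and Bianchi's Lyapunov function for a continuous-time model of Adam \cite{bb}, under the continuous analogue of the condition $\gamma\le1$.

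Two matters are left open. First, we have not optimized the absolute constants. The $184$ in (\ref{eq:main}) cannot be lowered below $64$, however. For if $T$ is fixed and $\beta_1=\beta_2\to1$, then $L_T\to0$, $t\widehat v_t\to G_t^2$, and $\widehat m_t$ tends to the mean of $g_{1:t}$. With $g_t=1/\sqrt t$, the limiting terms of $s_T$ are asymptotic to $4/(t\sqrt{\log t})$, so their sum is asymptotic to $8G_T$.

Second, we have no closed form for the leading coefficient when $\beta_1^4<\beta_2<\beta_1^2$. In the Appendix we show that $S_T/\sqrt{\log T}$ does converge there, and identify the limit as a supremum over periodic gradients. By Result~\ref{r2}, this limit lies between $1/209$ and $16$ times $\sqrt{x_2/(1-\gamma)}$.

Our results control one term in the regret analysis of Adam. They do not imply that its average regret vanishes, which is false in general \cite{reddi}.

\section{Conclusion}

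With constant momentum, Bock's conjecture can be repaired by a factor of order $\sqrt{\log T}$ exactly when $\beta_2>\beta_1^4$. When $\beta_2\ge\beta_1^2$, the repair (\ref{eq:main}) is the best possible, apart from the absolute constant under the square root.

\section*{Appendix}

For a non-zero periodic sequence $\phi=(\phi_t)_{t\in\mathbb Z}$, define the steady-state moments
\[
m_t^\phi\triangleq x_1\sum_{j\ge0}\beta_1^j\phi_{t-j},\qquad
v_t^\phi\triangleq x_2\sum_{j\ge0}\beta_2^j\phi_{t-j}^2>0,
\]
and let $\langle\cdot\rangle$ denote the mean over a period.

\begin{result}\label{r5}
If $\gamma<1$ then
\[
\lim_{T\to\infty}\frac{S_T}{\sqrt{\log T}}=C\triangleq
\sup_\phi\frac{\big\langle(m^\phi)^2/\sqrt{v^\phi}\big\rangle}{\langle\phi^2\rangle^{1/2}}<\infty.
\]
\end{result}

\begin{proof}
$(i)$ Given $\phi$, shift it so that $\phi_1\ne0$, and set $g_t=\phi_t/\sqrt t$. Since $t/(t-j)\le j+1$ for $0\le j<t$, dominated convergence gives $\sqrt t\,\widehat m_t-m_t^\phi\to0$ and $t\,\widehat v_t-v_t^\phi\to0$. Therefore
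\[
s_T/\log T\to\big\langle(m^\phi)^2/\sqrt{v^\phi}\big\rangle,\qquad G_T^2/\log T\to\langle\phi^2\rangle.
\]
So $\liminf S_T/\sqrt{\log T}\ge C$, and $C$ is finite by Results \ref{r1} and \ref{r2}.

$(ii)$ For the reverse inequality, let $G_T=1$ and $g_t=0$ for $t>T$. Put $r_t=\sqrt{v_t}$ and $q_t=m_t^2/r_t=Q_t/\sqrt{x_2}$, with $q_t=0$ for $t\le0$. The infinite sequences $m$ and $r$ have 2-norm at most $1$. By (\ref{eq:sq}), $q$ has 2-norm at most $D=2x_1/\sqrt{x_2\delta}$. As $\sum_t|\rho_t-1|<\infty$, we have $s_T=\sum_{t\le T}q_t/\sqrt t+O(1)$. Here and below, constants do not depend on $T$ or on the gradients.

Fix $j\ge1$. Iterating (\ref{eq:lin}) and using $r_{t-i}\le\beta_2^{-i/2}r_t$ gives $q_t\le\gamma^jq_{t-j}+Kr_t$, for some $K$ depending on $j,\beta_1,\beta_2$. Hence
\[
q_t\le\gamma^jq_{t-j}+F(m_t,r_t),\qquad F(m,r)\triangleq\min\{m^2/r,Kr\},
\]
where $F(m,0)=0$. By the Cauchy--Schwarz inequality,
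\begin{equation}\label{eq:trunc}
s_T\le\gamma^jD\sqrt{H_T}+\sum_{t=1}^T\frac{F(m_t,r_t)}{\sqrt t}+O(1).
\end{equation}
The function $F$ is Lipschitz on the half-plane $r\ge0$, since it is continuous and the gradient $(2m/r,-m^2/r^2)$ of its first branch is bounded where $m^2\le Kr^2$.

Now fix $n\ge1$. For $i\ge1$, let $I_i=\{in+1,\dots,(i+1)n\}$. Let $e_i$ be the 2-norm of the gradients on $I_i$, and $\phi$ their $n$-periodic extension. Then $|m_t^\phi|\le e_i$ and $\sqrt{v_t^\phi}\le e_i$. The true and steady-state moments obey the same recursions on $I_i$, so at $t=in+k\in I_i$,
\[
|m_t-m_t^\phi|\le\beta_1^k(|m_{in}|+e_i),\qquad
\Big|r_t-\sqrt{v_t^\phi}\Big|\le|v_t-v_t^\phi|^{1/2}\le\beta_2^{k/2}(r_{in}+e_i).
\]
By the definition of $C$, the sum of $F\big(m_t^\phi,\sqrt{v_t^\phi}\big)$ over $I_i$ is at most $C\sqrt n\,e_i$, and this is trivially true if $\phi=0$. So for a constant $K'$ independent of $n$,
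\[
\sum_{t\in I_i}F(m_t,r_t)\le C\sqrt n\,e_i+K'(|m_{in}|+r_{in}+e_i).
\]
Divide by $\sqrt{in}$ and sum over $1\le i\le T$. Each of the sequences $(e_i)$, $(m_{in})$, $(r_{in})$ has 2-norm at most $1$, so the total is at most $(C+3K'/\sqrt n)\sqrt{H_T}$. The terms with $t\le n$ in the sum in (\ref{eq:trunc}) add at most $nD$. Thus
\[
\limsup_{T\to\infty}\frac{S_T}{\sqrt{\log T}}\le C+\frac{3K'}{\sqrt n}+\gamma^jD.
\]
Letting $n\to\infty$ and then $j\to\infty$ completes the proof.
\end{proof}

\end{document}
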